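# Policy improvement for multichain mean-payoff stochastic games without perfect information: ε-optimal strategies in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zero-sum stochastic games with mean payoff, finitely many states and actions, and no irreducibility assumption (multichain games). Akian, Cochet-Terrasson, Detournay and Gaubert solved these games by policy iteration under perfect information. We allow the players to move simultaneously, in which case optimal strategies need not exist. For rational or floating-point data and rewards in $[0,1]$, we compute $\varepsilon$-optimal strategies for both players in time polynomial in the input size and in $\log(1/\varepsilon)$. Only the value was known to be approximable in polynomial time.

The algorithm builds a sequence of policies with nonincreasing certified valuations. New mixed actions are generated at probe vectors supplied by a recent sign search, and each valuation is obtained by reducing the previous one with respect to a min-max function. A linear program turns the last policy into a super-invariant curve, which replaces the invariant half-line, and into a strategy with one counter.

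*Mathematics Subject Classification:* 91A15; 90C40; 47H09; 68Q25.

## 1. Introduction

**The mean-payoff problem with simultaneous moves.** Let $[n]=\{1,\dots,n\}$ be the state space. In state $i$, players Min and Max simultaneously choose actions $a\in A_i$ and $b\in B_i$. Min pays $r_i^{ab}$, and the game moves to $j$ with probability $P_{ij}^{ab}$. The Shapley operator is $f_i(v)=\min_\sigma f_i^{(\sigma)}(v)$, where
$$f_i^{(\sigma)}(v)=\max_{b\in B_i}\sum_{a\in A_i}\sigma_{ia}\Big(r_i^{ab}+\sum_jP_{ij}^{ab}v_j\Big),$$
and a *policy* $\sigma$ assigns a mixed action of Min to each state. Mertens and Neyman [17] proved that the mean-payoff game has a value $\rho\in\mathbb R^n$.

Under perfect information, $f$ is polyhedral and has an invariant half-line $w(t)=t\rho+v$, meaning that $f(w(t))=w(t+1)$ for large $t$ [15]. This half-line certifies the value and yields optimal stationary strategies. With simultaneous moves, fractional powers of $t$ appear [4], and good strategies may have to depend on the history [5].

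**Games covered by earlier policy iteration algorithms.** Howard [14] and Denardo and Fox [8] treated multichain games with one player. Hoffman and Karp [13] allowed two players and simultaneous moves, but required every pair of stationary strategies to induce an irreducible chain.

Akian, Cochet-Terrasson, Detournay and Gaubert [1, Theorem 7], developing [7], removed irreducibility but required perfect information. They handled degenerate iterations by reducing a super-harmonic vector, and bounded the number of iterations by the number of strategies of Min.

For reachability games with simultaneous moves, strategy improvement converges [6], but it can take doubly exponentially many steps [11].

**Policy improvement for general multichain games.** We drop both irreducibility and perfect information. A *sparse number* is a finite sum of terms $q2^e$, where the rationals $q$ and the integers $e$ are written in binary. Rational numbers and floating-point numbers are special cases.

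**Theorem 1.** *There is a deterministic algorithm which takes a finite game with sparse data and rewards in $[0,1]$, together with a power of two $\varepsilon<1$, runs in time polynomial in the size of the game and in $\log(1/\varepsilon)$, and returns explicit formulas for the following objects.*

1. *Policies $\sigma(t)$, a curve $w(t)$ and a threshold $t_1$ such that*
$$f^{(\sigma(t))}(w(t))\le w(t+1)\quad(t\ge t_1),\qquad \lim_{t\to\infty}w(t)/t\le\rho+\varepsilon .$$
2. *A strategy of Min, depending only on the current state and on one real counter, and a constant $c_0$. Against every strategy of Max, from every state $i$, and for every horizon $\tau\ge1$, the successive rewards $r_k$ satisfy*
$$\mathbb E\Big[\frac1\tau\sum_{k<\tau}r_k\Big]\le\rho_i+\varepsilon+\frac{c_0}\tau,\qquad \mathbb E\Big[\limsup_{\tau\to\infty}\frac1\tau\sum_{k<\tau}r_k\Big]\le\rho_i+\varepsilon .$$

*The symmetric statements hold for Max.*

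The algorithm keeps two features of [1]: the valuations are monotone, and each is the reduction of its predecessor. It differs in two respects. New actions are chosen at auxiliary probe vectors instead of the current valuation. The iterations also use a very small discount rate, stored through its exponent and eliminated at the end.

For perfect-information games with rational data, rounding recovers the exact value and optimal stationary strategies (Corollary 10). Polynomial-time solvability of that case is already known, so the gain lies in removing perfect information. We prove no new bound for the switching rule of [1], and we do not claim strong polynomiality or practical efficiency.

**Other algorithms and complexity.** Solan and Vieille [21] computed uniformly $\varepsilon$-optimal strategies, without a polynomial bound. Such strategies may need doubly exponentially small probabilities [12]. This led Frederiksen and Miltersen to floating-point strategies [9] and monomial strategies [10]. Asadi and Chatterjee [2] placed value approximation in TFNP.

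OpenAI [19] introduced a search from partially reliable signs, which solves perfect-information games in polynomial time. The closest work is that of Asadi, Chatterjee, Ibsen-Jensen and Totzke [3]. They extended this search to sparse vectors and approximated the *value* of games with simultaneous moves in polynomial time. They explicitly make no claim about strategies: their search returns a vector lying between two certificates, and constructs neither certificate.

We use their search theorem as stated below, and we borrow the following ideas.

- Rounding the gaps between consecutive values, and changing their slopes to gain a margin, come from [2, 3].
- Searching over scalings of a matrix game comes from [3, 19].
- Obtaining exponents from Farkas' lemma follows [18, 21].
- The counter is that of [17].

The new step is the extraction of a certificate from the answers given to the search (Lemma 5). We use it twice, to find mixed actions and to assemble them into a policy. We then show that one such certificate extends, in polynomial time, to all smaller discount rates (Lemma 8).

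Section 2 gives the background. Section 3 treats the reduction of super-harmonic vectors. Section 4 presents the algorithm and its convergence. Section 5 supplies the remaining ingredients and proves Theorem 1. Section 6 gives an example.

## 2. Stochastic games with simultaneous moves

Each action set has at most $m$ elements, and rewards lie in $[0,1]$. Strategies may be randomized and may depend on all past states and actions. Inequalities and absolute values of vectors and matrices are taken entrywise. A scalar added to a vector is added to each entry.

Fix a discount rate $0<\lambda\le1$. For $z\in\mathbb R^n$, define the $A_i\times B_i$ matrices
$$U_i(z)_{ab}=\sum_jP_{ij}^{ab}(z_j-z_i)+\lambda(r_i^{ab}-z_i),$$
$$D_i(z)_{ab}=\sum_jP_{ij}^{ab}|z_j-z_i|+\lambda\big(|r_i^{ab}-z_i|+2\big).$$
Note that $|U_i(z)|\le D_i(z)$.

Let $v^\lambda\in[0,1]^n$ be the normalized value for the discount factor $1/(1+\lambda)$. By Shapley's theorem [20], each matrix game $U_i(v^\lambda)$ has value zero.

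For $\gamma>0$, a *certificate* is a vector $z\in[-2,3]^n$ together with positive row vectors $x_i\in\mathbb R^{A_i}$ such that
$$x_i\big(U_i(z)+\gamma D_i(z)\big)\le0\qquad(i\in[n]).\tag{1}$$
In particular $x_iU_i(z)\le0$. Hence the policy obtained by normalizing the $x_i$ keeps the normalized discounted payoff at most $z$.

Two sparse numbers can be added, multiplied and compared in polynomial time. To find a sign, clear denominators, expand into signed powers of two, and merge equal exponents until all are distinct. The largest term then decides. A quotient lying in $[-1,1]$ can therefore be approximated by bisection.

An integer is *$(J,K)$-sparse* if it is a sum of at most $K$ terms $\pm2^c$ with $0\le c\le J$. Consider a procedure that queries vectors $p\in\mathbb Z^N$ and receives a sign for each coordinate. Repeated queries receive the same answer. We say that $y\in\mathbb Z^N$ is

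- a *lower target* if, for every query $p$, the answer at $i$ is $+$ whenever $y_i-p_i=\max_j(y_j-p_j)\ge0$;
- an *upper target* if, for every query $p$, the answer at $i$ is $-$ whenever $p_i-y_i=\max_j(p_j-y_j)\ge0$.

**Theorem 2** (sign search [3, Theorem 2.5], extending [19]). *Given $N,J,K$, a deterministic procedure returns a vector that lies above every lower target and below every upper target whose coordinates are $(J,K)$-sparse. Its number of queries and its running time, excluding the answers, are polynomial in $N$, $K$ and $\log(J+2)$. Queries and output are written as sums of signed powers of two, with exponents at most $J+K+O(\log(NK+2))$.*

In [3], the condition on a target is imposed at every point of $\mathbb Z^N$. The form above follows: for a given target, assign the required sign at all unqueried points. This does not change the run.

By scaling, we may run the search on a grid $g\mathbb Z^N$, where $g$ is a power of two.

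## 3. Reduction of super-harmonic vectors for min-max functions

Fix a dimension $N$ and tolerances $\gamma=2^{-\kappa}\le1/8$ and $h=2^{-H}\le\gamma$. Let $g$ be the largest power of two not exceeding $h/(4N)$, and put
$$J=\log_2(4/g),\qquad K=N(\kappa+6)+1.\tag{2}$$

Write $\varphi_\delta(s)=s+\delta|s|$. For $0\le\delta\le1$, this function is nondecreasing and $2$-Lipschitz. We say that $p$ *covers $z$ at $i$* if
$$z_i\ge p_i-\gamma,\qquad z_j-z_i\le\varphi_\gamma(p_j-p_i)+h\quad\text{for all }j.\tag{3}$$
We shall see that a mixed action which is good at $p$ is then almost as good at $z$.

**Lemma 3** (compare [3, Section 4]). *For every $y\in[-2,3]^N$ there is a vector $\tilde y$ such that the coordinates of $\tilde y/g$ are $(J,K)$-sparse integers and, for all $i,j$,*
$$|\tilde y_i-y_i|<\frac\gamma2,\qquad \big|(\tilde y_j-\tilde y_i)-(y_j-y_i)\big|\le\frac\gamma{32}|y_j-y_i|+\frac h4 .$$

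*Proof.* Sort the numbers $-2,y_1,\dots,y_N$. In each of the $N$ consecutive gaps, keep the $\kappa+6$ leading binary digits, and then delete the digits of weight less than $g$. A gap $\Delta$ changes by at most $\gamma\Delta/32+g$.

Rebuild the coordinates by adding the rounded gaps to $-2$. Each coordinate uses at most $K$ powers of two, all between $g$ and $4$. The estimates follow because the gaps sum to at most $5$ and $Ng\le h/4$. ∎

Given finite lists $\Lambda_i\subset g\mathbb Z^N$, with $p_i\ge-1$ for all $p\in\Lambda_i$, define
$$G_i^p(z)=\max\Big(p_i-\gamma,\ \max_j\big(z_j-\varphi_\gamma(p_j-p_i)-h\big)\Big),$$
$$G_i(z)=\min\Big(3,\ \min_{p\in\Lambda_i}G_i^p(z)\Big).\tag{4}$$
Thus $p$ covers $z$ at $i$ if and only if $G_i^p(z)\le z_i$.

The map $G$ is continuous and order preserving. It takes its values in $[-2,3]^N$ and satisfies $G(z+c)\le G(z)+c$ for scalars $c\ge0$. A vector $z$ is *super-harmonic* if $G(z)\le z$. Its iterates then decrease to its *reduction* $G^\omega(z)$, the greatest fixed point of $G$ below $z$. In particular, $G^\omega(3,\dots,3)$ is the greatest fixed point of $G$.

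**Lemma 4.** *Suppose that the entries of the lists are written as sums of signed powers of two. The greatest fixed point of $G$ can be computed, in the same format, in time polynomial in $N$, $\kappa$, $\log H$ and the size of the lists.*

*Proof.* All constants in (4) are multiples of $g'=\gamma g$. Let $\theta$ be the largest power of two with $3N\theta<g'$. By the Knaster–Tarski theorem, $G+\theta$ has a fixed point $y^-$.

For each $i$, either $y^-_i=c+\theta$ or $y^-_i=y^-_j+c+\theta$, for some index $j$ and some constant $c$ occurring in (4). Following these indices cannot produce a cycle, since a cycle of length $l\le N$ would give $l\theta\in g'\mathbb Z$. Hence
$$y_i^-=z_i+l_i\theta,\qquad G_i(y^-)=z_i+(l_i-1)\theta,$$
where $z_i$ is a sum of at most $N$ constants and $l_i\in\{1,\dots,N\}$.

Consider a nondecreasing real function that fixes $0$ and commutes with translation by $g'$. Applied coordinatewise, it commutes with $G$. We use two such functions.

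- Rounding down to $g'\mathbb Z$ gives $G(z)=z$.
- Tripling the remainder modulo $g'$, with a cap at $g'$, gives $G(y^+)=y^+-3\theta$, where $y_i^+=z_i+3l_i\theta$.

Run the sign search on $\theta\mathbb Z^N$, answering $+$ at $i$ exactly when $G_i(p)+2\theta>p_i$. If $d=y_i^--p_i=\max_j(y_j^--p_j)\ge0$, then
$$G_i(p)+2\theta\ge G_i(y^-)-d+2\theta=p_i+\theta.$$
So $y^-$ is a lower target. Likewise, if $p_i-y_i^+$ is maximal and nonnegative, then $G_i(p)+2\theta\le p_i-\theta$. So $y^+$ is an upper target.

Each coordinate of these targets is a sum of at most $N$ known constants and of a multiple of $\theta$ not exceeding $3N\theta$. We can therefore choose sparsity parameters that accommodate both targets and keep the search polynomial. Its output lies between $y^-$ and $y^+$, and rounding it down to $g'\mathbb Z$ gives $z$. To do this rounding, make the exponents distinct, delete the terms of magnitude less than $g'$, and subtract $g'$ if their sum was negative.

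Finally, let $\zeta$ be the greatest fixed point. It lies in $g'\mathbb Z^N$, as do all iterates of $(3,\dots,3)$. If $d=\max_j(\zeta_j-y_j^-)\ge0$ were attained at $i$, we would get $\zeta_i\le G_i(y^-)+d=\zeta_i-\theta$. Thus $\zeta<y^-$, so $\zeta\le z$, and $\zeta=z$. ∎

## 4. The policy improvement algorithm

### 4.1 The abstract algorithm

A *test* is a procedure which, given a vector $p$ and an index $i$, either rejects, or accepts and returns a *label*. In the application to games, labels are weights of mixed actions.

**Algorithm 1** (policy improvement with probes).

*Input:* $N,\gamma,h$ and a test.

*Output:* a valuation $z$ and, for each $i$ with $z_i<3$, a selected probe with its label.

1. *Initialization.* Set $k=0$, $z^{(0)}=(3,\dots,3)$ and $\Lambda_i=\emptyset$. Start the sign search on $g\mathbb Z^N$ with the parameters (2).
2. If the search has stopped, return $z^{(k)}$ and the current selection. Otherwise let the probe $p$ be its next query.
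3. *Generation of actions.* For each $i$ with $p_i\ge-1$, apply the test to $(p,i)$. If it accepts, add $p$ and its label to $\Lambda_i$, and answer $-$ at $i$. Answer $+$ at all other coordinates.
4. *Reduction.* With $G$ defined by the enlarged lists, compute $z^{(k+1)}=G^\omega(z^{(k)})$.
5. *Selection.* For each $i$ with $z_i^{(k+1)}<3$, select a probe in $\Lambda_i$ that covers $z^{(k+1)}$ at $i$. Keep the previous choice if it still does so.
6. Increase $k$ by one and return to Step 2.

Enlarging the lists can only decrease $G$. If $z^{(k)}$ is the greatest fixed point of the old map, then it is super-harmonic for the new map and dominates all fixed points of the new map. By induction, Step 4 always produces the greatest fixed point, so it can be carried out by Lemma 4. In Step 5, any probe attaining the minimum in (4) is admissible.

### 4.2 The algorithm for games

**Algorithm 2.**

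*Input:* a game, a rate $\lambda=2^{-M}$ with $M\ge0$ written in binary, and $\gamma=2^{-\kappa}\le1/(144n)$.

*Output:* a certificate $(z,x)$.

1. Let $S$ be the least power of two with $2^S\ge6m/(\gamma\lambda)$.
2. Run Algorithm 1 with $N=n$, $h=\gamma\lambda$ and the following test. On $(p,i)$, apply the procedure of Lemma 7 below to $W=U_i(p)+4\gamma D_i(p)$, with parameters $S$ and $\delta=\gamma/2$. Accept, with label $\xi$, if the procedure returns a positive vector $\xi$ such that
$$\xi\big(U_i(p)+3\gamma D_i(p)\big)\le0.\tag{5}$$
3. At iteration $k$, let $x_i^{(k)}$ be the selected label if $z_i^{(k)}<3$, and $(1,\dots,1)$ otherwise. Return the last pair $(z^{(k)},x^{(k)})$.

### 4.3 Convergence

The key observation is that the last valuation, once rounded, is a lower target for the very run that produced it.

**Lemma 5.** *The valuations of Algorithm 1 are nonincreasing. Its number of iterations and its running time, excluding tests, are polynomial in $N$, $\kappa$ and $\log H$.*

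*Suppose that $y\in[0,2]^N$ is such that the test accepts $(p,i)$ whenever $y$ covers $p$ at $i$. Then the last valuation satisfies $z\le y+\gamma$. In particular, every coordinate has a selected probe.*

*Proof.* The first two assertions follow from Section 4.1, Theorem 2 and Lemma 4. Let $\tilde y$ and $\tilde z$ be given by Lemma 3.

*The vector $\tilde y$ is an upper target.* Suppose that $p_i-\tilde y_i$ is maximal and nonnegative. Then $p_i\ge y_i-\gamma\ge-1$, and for all $j$,
$$p_j-p_i\le\tilde y_j-\tilde y_i\le\varphi_\gamma(y_j-y_i)+h .$$
So $y$ covers $p$ at $i$, and the answer was $-$.

*The vector $\tilde z$ is a lower target.* Suppose that the answer to a probe $p$ was $-$ at $i$. We must show that $\tilde z_i-p_i$ is negative or is not maximal. The probe belongs to the final list $\Lambda_i$, so $z_i=G_i(z)\le G_i^p(z)$. There are two cases.

If $z_i\le p_i-\gamma$, then $\tilde z_i<p_i$.

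Otherwise there is an index $j$ with $z_j-z_i\ge\varphi_\gamma(d)+h$, where $d=p_j-p_i$. Put $\psi(s)=s-\gamma|s|/32$. Its slopes are at least $1/2$. Also $\psi(\varphi_\gamma(d))\ge d$, because
$$(1-\gamma/32)(1+\gamma)\ge1\ge(1+\gamma/32)(1-\gamma).$$
Lemma 3 now gives
$$\tilde z_j-\tilde z_i\ge\psi(z_j-z_i)-h/4\ge d+h/2-h/4>d.$$
Thus $\tilde z_j-p_j>\tilde z_i-p_i$.

By Theorem 2, the output of the search lies between $\tilde z$ and $\tilde y$. Hence $\tilde z\le\tilde y$, and $z\le y+\gamma<3$. ∎

**Theorem 6.** *For games with sparse data and rewards in $[0,1]$, every pair $(z^{(k)},x^{(k)})$ constructed by Algorithm 2 is a certificate, and $z^{(k+1)}\le z^{(k)}$. The algorithm stops after a number of iterations polynomial in $n$, $\kappa$ and $\log(M+2)$. Its running time is polynomial in these quantities and in the size of the game. The last valuation satisfies*
$$v^\lambda\le z\le v^\lambda+57n\gamma .$$

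*Proof.* Put $E_i^\delta=U_i+\delta D_i$, so that
$$E_i^\delta(z)_{ab}=\sum_jP_{ij}^{ab}\varphi_\delta(z_j-z_i)+\lambda\varphi_\delta(r_i^{ab}-z_i)+2\lambda\delta .$$
Suppose that $p$ covers $z$ at $i$, and let $0\le\delta\le1$. Since $\varphi_\delta$ is nondecreasing and $2$-Lipschitz,
$$\varphi_\delta(z_j-z_i)\le\varphi_{\delta+2\gamma}(p_j-p_i)+2h,\qquad \varphi_\delta(r-z_i)\le\varphi_\delta(r-p_i)+2\gamma .$$
As $h=\gamma\lambda$, this gives
$$E_i^\delta(z)\le E_i^{\delta+2\gamma}(p).\tag{6}$$

*Certificates.* If $z_i^{(k)}<3$, then (5) and (6) imply (1) at $i$. If $z_i^{(k)}=3$, then this coordinate is maximal, and every entry of $E_i^\gamma(z^{(k)})$ is at most $\lambda(-2+4\gamma)<0$. So every pair is a certificate. In particular, $z^{(k)}\ge v^\lambda$.

*A vector satisfying the hypothesis of Lemma 5.* Put $v=v^\lambda$, $\delta=7\gamma$ and $\theta=(1-\delta)/(1+\delta)$. Let $\nu_1<\nu_2<\cdots$ be the distinct entries of $v$. When $v_i=\nu_l$, set
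$$y_i=8n\delta+\nu_1+\sum_{l'<l}\theta^{l'}(\nu_{l'+1}-\nu_{l'}),\qquad c_i=(1+\delta)\theta^l=(1-\delta)\theta^{l-1}.$$
Since $\theta^n\ge1-2n\delta$, we have
$$v_i+6n\delta\le y_i\le v_i+8n\delta\le2,\qquad 1-2n\delta\le c_i\le1 .$$
The gaps above $v_i$ are multiplied by at most $\theta^l$, and those below it by at least $\theta^{l-1}$. Therefore $\varphi_\delta(y_j-y_i)\le c_i(v_j-v_i)$ for all $j$. Moreover, for $r\in[0,1]$,
$$\varphi_\delta(r-y_i)+2\delta\le r-v_i-6n\delta+4\delta\le c_i(r-v_i).$$
Hence $E_i^{7\gamma}(y)\le c_iU_i(v)$.

Let $\pi$ be an optimal mixed action of Min in $U_i(v)$, and put $\xi_a^*=\max(\pi_a,2^{-S})$. The entries of $D_i(y)$ lie in $[2\lambda,6]$, so those of $|E_i^{6\gamma}(y)|$ are at most $12$. Thus
$$\xi^*E_i^{6\gamma}(y)\le\pi E_i^{7\gamma}(y)-2\gamma\lambda+12m2^{-S}\le0 .$$

Now suppose that $y$ covers $p$ at $i$. By (6), the matrix $W=E_i^{4\gamma}(p)$ satisfies $\xi^*W\le0$. Lemma 7 then returns a positive vector $\xi$ with
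$$\xi W\le\tfrac\gamma2\,\xi|W|\le\gamma\,\xi D_i(p).$$
This is (5), so the test accepts. Lemma 5 gives $z\le y+\gamma\le v+57n\gamma$.

The complexity bounds follow from Lemmas 5 and 7, since $H=M+\kappa$ and $S=O(M+\kappa+\log m)$. ∎

## 5. Ingredients: mixed actions, curves and strategies

### 5.1 Mixed actions in matrix games with sparse entries

The entries of $W$ may have exponentially long binary expansions, so ordinary linear programming cannot be applied to $W$ directly. We use Algorithm 1 again, in logarithmic coordinates. The proof relies on Lemma 5 and not on Theorem 6.

**Lemma 7.** *Let $W$ be an $A\times B$ matrix of sparse numbers, and let $S\ge1$ and $\delta\le1$ be powers of two. There is a procedure which always stops in time polynomial in the size of $W$, $\log S$ and $\log(1/\delta)$, and has the following property. If some $\xi^*\in[2^{-S},1]^A$ satisfies $\xi^*W\le0$, then it returns a positive sparse vector $\xi$ with $\xi W\le\delta\,\xi|W|$.*

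*Proof.* Discard the zero columns of $W$. Put $N=|A|$ and $\delta'=\delta/(8N)$. Within this proof, take $\gamma=h=1/(8S)$. With these parameters, all probes and valuations of Algorithm 1 have binary expansions of polynomial length.

*The test.* On $(p,a)$, set
$$\omega_c=2^{-\lfloor S(p_c-p_a)\rfloor},\qquad \mu_b=\max_{c\in A}\omega_c|W_{cb}|,\qquad V_{cb}=\omega_cW_{cb}/\mu_b .$$
The entries of $V$ lie in $[-1,1]$. Compute a rational matrix $\tilde V$ within $\delta'/(4N)$ of $V$. Accept if the linear system
$$q\in[0,2]^A,\qquad q_a=1,\qquad q\tilde V\le\delta'/2\tag{7}$$
is feasible, and take $\omega$ and a solution $q$ as the label. The system has polynomial size, so this takes polynomial time. Every solution satisfies $qV\le\delta'$.

*The hypothesis of Lemma 5.* Let $y_c=-S^{-1}\log_2\xi_c^*\in[0,1]$. If $y$ covers $p$ at $a$, then $p_c-p_a\le y_c-y_a+2\gamma$, and so $\omega_c\ge2^{-1/4}\xi_c^*/\xi_a^*$. The vector $q_c=\xi_c^*/(\xi_a^*\omega_c)$ lies in $[0,2]^A$ and satisfies $q_a=1$ and $qV\le0$. It therefore solves (7).

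By Lemma 5, each $a$ has a selected probe $p^a$, with label $(\omega^a,q^a)$, which covers the last valuation $z$ at $a$. If this fails, the assumption on $W$ was false, and the procedure returns nothing.

*Combining the labels.* Put $s=z_c-z_a\in[-5,5]$ and $d=p_c^a-p_a^a$. By (3), $\varphi_\gamma(d)\ge s-\gamma$, whereas $\varphi_\gamma(s-8\gamma)\le s-2\gamma$. Hence $d\ge s-1/S$, and $\omega_c^a\le4\cdot2^{-Ss}$.

Setting $\chi_c=2^{-\lfloor Sz_c\rfloor}$, we obtain $\chi_a\omega_c^a\le8\chi_c$. Define
$$\xi_c=\sum_{a\in A}\chi_a\,\omega_c^a\,q_c^a .$$
The term $a=c$ shows that $\xi_c\ge\chi_c>0$. For each column $b$,
$$(\xi W)_b\le\delta'\sum_a\chi_a\max_c\omega_c^a|W_{cb}|\le8N\delta'\max_c\chi_c|W_{cb}|\le\delta\,(\xi|W|)_b .\qquad∎$$

### 5.2 From one discount rate to all smaller rates

Choose an integer $L\ge0$ such that every positive transition probability is at least $2^{-L}$. For sparse data, such an integer can be read off the input and has polynomially many digits. Put
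$$\Theta=m(n^2+2),\qquad C=L+\lceil\log_2(60\Theta/\gamma)\rceil,$$
$$d=n(m+1),\qquad M=Cd\,2^d+1.\tag{8}$$
The integer $M$ also has polynomially many digits. From now on, $\lambda=2^{-M}$ and $\gamma\le1/(144n)$.

Let $(z,x)$ be a certificate with sparse entries. Let $\nu_1<\nu_2<\cdots$ be the distinct entries of $z$, and let $\Delta_l=\nu_{l+1}-\nu_l$. Given exponents $e_{ia}$ and $e_l$, define for $t\ge1/\lambda$
$$x_{ia}(t)=x_{ia}(\lambda t)^{-e_{ia}},\qquad \sigma_{ia}(t)=\frac{x_{ia}(t)}{\sum_cx_{ic}(t)},$$
$$u_i(t)=\nu_1+\sum_{l:\ \nu_l<z_i}\Delta_l(\lambda t)^{-e_l}.\tag{9}$$

**Lemma 8.** *One can compute in polynomial time rational exponents, with $e_l\ge0$ for all $l$ and $e_l=0$ whenever $\Delta_l\ge\gamma$, such that*
$$f^{(\sigma(t))}(t\,u(t))\le t\,u(t)+z\qquad(t\ge1/\lambda).\tag{10}$$
*These conditions on the $e_l$ also give $z-n\gamma\le u(t)\le z$.*

*Proof.* Regard the $x_{ia}$, the $\Delta_l$ and $\lambda$ as positive variables. There are at most $d$ of them.

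Fix $i$ and $b$, and expand each difference $z_j-z_i$ into gaps. Then $(x_iU_i(z))_b$ is a sum of at most $\Theta$ nonzero terms of the forms
$$\pm P_{ij}^{ab}\,x_{ia}\Delta_l,\qquad (r_i^{ab}+3)\,x_{ia}\lambda,\qquad -(z_i+3)\,x_{ia}\lambda .\tag{11}$$
Each term is a product of two variables, which we call its *monomial*, times a coefficient of absolute value in $[2^{-L},6]$. The coefficients, including $z_i+3$, are kept fixed throughout.

Let $\Sigma$ be the sum of the absolute values of these terms. Since $r_i^{ab}+z_i+6\le10$, we have $\Sigma\le5(x_iD_i(z))_b$. By (1), the terms sum to at most $-\gamma\Sigma/5$.

Call a negative term *large* if its absolute value is at least $\gamma\Sigma/(10\Theta)$. The other negative terms total at most $\gamma\Sigma/10$ in absolute value. Hence
$$\sum\text{positive terms}\ \le\ \sum|\text{large negative terms}| .\tag{12}$$
Moreover, the monomial of a positive term is at most $2^L\Sigma$, and that of a large negative term is at least $\gamma\Sigma/(60\Theta)$. Their ratio is therefore at most $2^C$.

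Assign an unknown exponent to each variable, and let the exponent of a monomial be the sum of the exponents of its two variables. Impose the following inequalities.

- For each $(i,b)$, the exponent of every positive term is at least that of every large negative term.
- For each $l$, $e_l\ge0$.
- For each $l$ with $\Delta_l\ge\gamma$, $-e_l\ge0$.

This is a system $Re\ge0$ with polynomially many rows, which we can write down by comparing sparse numbers. Every row is integral and has Euclidean norm at most $2$. Let $\ell$ be the vector obtained by applying $-\log_2$ to the variables. The ratio bound above, together with $\Delta_l\le5$, gives $R\ell\ge-C$. Also $\ell_\lambda=M$.

We claim that the system has a solution with $e_\lambda=1$. Otherwise $Re\ge0$ implies $e_\lambda\le0$. By Farkas' lemma and Carathéodory's theorem, the linear form $-e_\lambda$ is then a nonnegative combination of at most $d$ independent rows of $R$. By Cramer's rule and Hadamard's inequality, the coefficients of this combination are at most $2^d$. Evaluating at $\ell$ gives $-M\ge-Cd\,2^d$, which contradicts (8).

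Linear programming now finds such a solution $e$ in polynomial time. Multiply each variable by $(\lambda t)^{-e}$, with its own exponent. The variable $\lambda$ becomes $1/t$.

For a given $(i,b)$, the factor applied to any positive term is at most the factor applied to any large negative term. So (12) persists, and the terms (11) still have nonpositive sum:
$$\sum_ax_{ia}(t)\Big(\sum_jP_{ij}^{ab}\big(u_j(t)-u_i(t)\big)+\frac{r_i^{ab}-z_i}t\Big)\le0 .$$
This is (10). ∎

### 5.3 A strategy with one counter

We now follow the argument of Mertens and Neyman [17]. The formulas (9) make all its constants explicit.

Choose rationals $\alpha\in(0,1]$ and $\bar e\ge1$, of polynomial length, such that all positive $e_l$ lie in $[\alpha,\bar e]$. Put $\beta=\alpha/2$, $t(s)=s^{1+\beta}$ and
$$s_0=2^{\lceil\beta^{-1}\lceil\log_2(16\bar e/(\beta\gamma\lambda))\rceil\rceil},\qquad\text{so that}\qquad s_0\ge s_0^\beta\ge\frac{16\bar e}{\beta\gamma\lambda}.\tag{13}$$
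The exponent of $s_0$ has polynomially many digits.

At stage $k$, in state $i_k$, Min plays $\sigma_{i_k}(t(s_k))$. After the reward $r_k$, the counter is updated by
$$s_{k+1}=\max\big(s_0,\ s_k+z_{i_k}-r_k+13\gamma\big).\tag{14}$$

**Lemma 9.** *Put $c_0=21s_0^2/\gamma$. Against every strategy of Max, from every state $i$, and for every $\tau\ge1$,*
$$\mathbb E\Big[\frac1\tau\sum_{k<\tau}r_k\Big]\le z_i+(n+14)\gamma+\frac{c_0}\tau,$$
$$\mathbb E\Big[\limsup_{\tau\to\infty}\frac1\tau\sum_{k<\tau}r_k\Big]\le z_i+(n+14)\gamma .$$

*Proof.* For $s\ge s_0$, let $\Phi_j(s)=u_j(t(s))+s^{-\beta}/\beta$. By Lemma 8 and (13),
$$z_j-n\gamma\le\Phi_j(s)\le z_j+\gamma .\tag{15}$$
Differentiation gives
$$-t(s)\Phi_j'(s)=1+(1+\beta)s^\beta\sum_{l:\ \nu_l<z_j}e_l\Delta_l(\lambda t(s))^{-e_l}.$$
The gaps with $e_l>0$ sum to at most $n\gamma\le1$. For each of them, $(\lambda t(s))^{-e_l}\le s^{-2\beta}/\lambda$. By (13), the right-hand side lies in $[1,1+\gamma]$.

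If $s,s'\ge s_0$ and $|s-s'|\le4$, then $|t(s)/t(s')-1|\le9/s_0\le\gamma$. Consequently $|t(s)\Phi_j'(s')+1|\le3\gamma$.

Write $t_k=t(s_k)$. Since $|s_{k+1}-s_k|\le4$, the mean value theorem and (14) give, for every $j$,
$$\Phi_j(s_{k+1})-\Phi_j(s_k)\le\frac{s_k-s_{k+1}+12\gamma}{t_k}\le\frac{r_k-z_{i_k}-\gamma}{t_k}.$$
Let $\mathcal F_k$ be the history preceding the actions of stage $k$. By (10),
$$\mathbb E\Big[\Phi_{i_{k+1}}(s_k)-\Phi_{i_k}(s_k)+\frac{r_k-z_{i_k}}{t_k}\ \Big|\ \mathcal F_k\Big]\le0 .$$
Together, these two inequalities show that $Y_k=\Phi_{i_k}(s_k)$ satisfies
$$\mathbb E[Y_{k+1}-Y_k\mid\mathcal F_k]\le-\gamma/t_k .$$

Thus $Y_k$ is a supermartingale with values in $[-3,4]$, and $\mathbb E\sum_k1/t_k\le7/\gamma$. The number $Z$ of stages with $s_k=s_0$ therefore satisfies $\mathbb EZ\le7t(s_0)/\gamma\le c_0/3$.

By (14) and the bound $r_k-z_{i_k}\le3$,
$$r_k\le z_{i_k}+13\gamma-(s_{k+1}-s_k)+3\cdot\mathbf 1_{\{s_{k+1}=s_0\}}.$$
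Summing, and using (15) and $s_\tau\ge s_0$, we get
$$\sum_{k<\tau}r_k\le\sum_{k<\tau}Y_k+(n+13)\gamma\tau+3Z .$$
The first inequality of the lemma follows from $\mathbb EY_k\le Y_0\le z_i+\gamma$. For the second, note that almost surely $Z$ is finite and $Y_k$ converges. The limit has expectation at most $Y_0$. ∎

### 5.4 Proof of the main theorem

*Proof of Theorem 1.* Let $\gamma$ be the largest power of two not exceeding $\varepsilon/(144n)$, and define $M$ by (8). Run Algorithm 2, compute the exponents of Lemma 8, and compute $s_0$. All these steps take polynomial time.

By Theorem 6 and Lemma 9, the strategy (14) guarantees Min the upper bound
$$v^\lambda+57n\gamma+(n+14)\gamma\le v^\lambda+\varepsilon/2,$$
in both senses of Lemma 9.

Now exchange the players and replace $r$ by $1-r$. The parameters (8) are unchanged, and the discounted value becomes $1-v^\lambda$. We obtain a strategy of Max that guarantees the lower bound $v^\lambda-\varepsilon/2$. Hence $|\rho-v^\lambda|\le\varepsilon/2$, which proves part 2.

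For part 1, put $w(t)=t\,(u(t)+2n\gamma)$ and $t_1=2/\lambda$. For $t\ge t_1$, we have $e_l(\lambda t)^{-e_l}\le e_l2^{-e_l}\le1$, so $t\,u'(t)\ge-n\gamma$. It follows that
$$w'(t)=u(t)+t\,u'(t)+2n\gamma\ge z .$$
Since $f^{(\sigma)}$ commutes with the addition of constants, (10) gives
$$f^{(\sigma(t))}(w(t))\le w(t)+z\le w(t+1).$$
The limit of $w(t)/t$ exists and is at most $z+2n\gamma\le\rho+\varepsilon$.

For Max, take the curve $t-\hat w(t)$, where $\hat w$ is the curve of the exchanged game. ∎

The next statement is already known [19]. We include it to show that our method also solves the games of [1] exactly when their data are rational.

**Corollary 10.** *For multichain games with perfect information and rational data, the value and optimal pure stationary strategies can be computed exactly in polynomial time.*

*Proof.* Rescale the rewards to $[0,1]$. Split each stage into a move of Min with reward zero, followed by a move of Max. This halves the value and gives a game of the type described in Section 2.

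Both players have pure stationary strategies that are optimal from all states [16]. So the entries of $\rho$ are mean rewards of Markov chains with rational data, and their denominators have polynomially bounded length. The proof above gives $|z-\rho|\le\varepsilon$. Taking $\log(1/\varepsilon)$ polynomially large and rounding by continued fractions yields $\rho$ exactly.

Finally, go through the states of one player. At each state, retain a single action whose choice leaves the value vector unchanged. Such an action exists by [16]. The retained actions form an optimal strategy. ∎

## 6. An example in which stationary strategies fail

Consider the Big Match [5]. There are two absorbing states, with rewards $0$ and $1$, and a central state in which Min either waits or stops. A star denotes absorption with the indicated reward.

| | Left | Right |
|---|---|---|
| wait | $1$ | $0$ |
| stop | $0^*$ | $1^*$ |

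The value of the central state is $1/2$. Yet every stationary strategy of Min has worst-case mean payoff $1$: Max plays Left if Min never stops, and Right otherwise. An iteration that compares stationary strategies by their mean payoffs therefore cannot solve this game.

Let $\lambda\le\gamma$. Give $z$ the values $5\gamma$ and $1+5\gamma$ at the absorbing states, and $1/2+5\gamma$ at the central state. Give the actions wait and stop the weights $1$ and $\lambda$.

At the central state, both entries of $xU(z)$ are at most $-5\gamma\lambda+\lambda^2/2$, and both entries of $xD(z)$ are at most $4\lambda$. At the absorbing states, $U=-5\gamma\lambda$ and $D\le3\lambda$. So $(z,x)$ is a certificate.

Both gaps of $z$ equal $1/2$, so their exponents are zero. In the Left column, the term for stopping is a large negative term, which forces $e_{\rm stop}\le e_{\rm wait}+1$. In the Right column it is a positive term, which forces the reverse inequality. Lemma 8 therefore prescribes stopping odds $1/t$.

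With $\alpha=1$, the strategy (14) stops with odds $s^{-3/2}$, where the counter $s$ rises after Right and falls after Left. This is a strategy of the kind found by Blackwell and Ferguson, obtained here from a certificate at a single discount rate.

## References

1. M. Akian, J. Cochet-Terrasson, S. Detournay and S. Gaubert. Policy iteration algorithm for zero-sum multichain stochastic games with mean payoff and perfect information. arXiv:1208.0446, 2012.
2. A. Asadi and K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.
3. A. Asadi, K. Chatterjee, R. Ibsen-Jensen and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
4. T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Math. Oper. Res.* 1, 1976.
5. D. Blackwell and T. S. Ferguson. The Big Match. *Ann. Math. Statist.* 39, 1968.
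6. K. Chatterjee, L. de Alfaro and T. A. Henzinger. Strategy improvement for concurrent reachability games. *QEST*, 2006.
7. J. Cochet-Terrasson and S. Gaubert. A policy iteration algorithm for zero-sum stochastic games with mean payoff. *C. R. Math. Acad. Sci. Paris* 343, 2006.
8. E. V. Denardo and B. L. Fox. Multichain Markov renewal programs. *SIAM J. Appl. Math.* 16, 1968.
9. S. K. S. Frederiksen and P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. *ISAAC*, 2013.
10. S. K. S. Frederiksen and P. B. Miltersen. Monomial strategies for concurrent reachability games and other stochastic games. *Reachability Problems*, 2013.
11. K. A. Hansen, R. Ibsen-Jensen and P. B. Miltersen. The complexity of solving reachability games using value and strategy iteration. *Theory Comput. Syst.* 55, 2014.
12. K. A. Hansen, M. Koucký and P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. *LICS*, 2009.
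13. A. J. Hoffman and R. M. Karp. On nonterminating stochastic games. *Management Sci.* 12, 1966.
14. R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.
15. E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.
16. T. M. Liggett and S. A. Lippman. Stochastic games with perfect information and time average payoff. *SIAM Rev.* 11, 1969.
17. J.-F. Mertens and A. Neyman. Stochastic games. *Internat. J. Game Theory* 10, 1981.
18. M. Oliu-Barton. The asymptotic value in finite stochastic games. *Math. Oper. Res.* 39, 2014.
19. OpenAI. Strongly polynomial linear programming. Preprint, 2026. Theorems 2 and 11 are cited as reported in [3].
20. L. S. Shapley. Stochastic games. *Proc. Nat. Acad. Sci. USA* 39, 1953.
21. E. Solan and N. Vieille. Computing uniformly optimal strategies in two-player stochastic games. *Econom. Theory* 42, 2010.
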